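# LIMITS OF JOINT SOURCE CONDITIONS AND MINIMUM NORM SOLUTIONS FOR SYSTEMS OF RANGE INVARIANT EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of regularizing Newton-Kaczmarz methods under range invariance imposes a null space or source condition on each equation separately. We ask whether the corresponding notions for the whole system can take their place. The model problem is the identification of a potential in $H^\beta(\Omega)$, $\beta\ge0$, from $p$ boundary measurements in dimension $d=2,3$. We first give an example on a spherical shell, with $p=d+1$, in which a joint Hölder source condition with exponent $\nu<1/2$ and small source norm $\varepsilon$ leaves an optimal worst-case error of order $\varepsilon^{1/(1-2\nu)}$ for exact data. Our main result concerns every smooth nonnegative potential on every smooth bounded domain. For a generic choice of $p>\beta+4-d/2$ smooth measurements, there are initial guesses arbitrarily close to the potential that have more than one minimum norm solution. For one positive measurement this cannot happen.

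**Key words.** Newton-Kaczmarz Methods, Range Invariance, Source Conditions, Minimum Norm Solutions.

**AMS subject classifications.** 65J20, 65N21, 35R30, 47J06.

## 1. Introduction.

This paper studies how far the assumptions on the initial guess can be relaxed for a system of nonlinear ill-posed equations
$$F_i(x)=y_i,\qquad i=0,\dots,p-1, \tag{1.1}$$
in Hilbert spaces, when each operator satisfies the *range invariance condition*
$$F_i'(\bar x)=F_i'(x)R_i(\bar x,x),\qquad \|R_i(\bar x,x)-I\|\le C_R\|\bar x-x\|. \tag{1.2}$$
Burger and Kaltenbacher [9] introduced this setting for tomography with several measurements. They proved local convergence of regularized Newton-Kaczmarz methods to a solution $x^\dagger$, provided that each equation has an initial guess with
$$x_{0,i}-x^\dagger\in\mathcal N(F_i'(x^\dagger))^\perp . \tag{1.3}$$
Their rates require a source condition for each equation. They point out that (1.3) is a strong restriction, show that their iteration needs it, and ask for a way around it.

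Write $F=(F_0,\dots,F_{p-1})$. The linear theory suggests two remedies.

1. One may replace (1.3) by a *joint source condition*
$$x^\dagger-x_0=(F'(x^\dagger)^*F'(x^\dagger))^\nu w,\qquad w\in\mathcal N(F'(x^\dagger))^\perp,\quad\|w\|\le\varepsilon, \tag{1.4}$$
where $\nu=0$ is the joint null space condition.
2. One may drop the condition and aim at *the* $x_0$-minimum norm solution, that is, the solution nearest to $x_0$.

We show that both meet obstructions in the first model problem of [9], the reconstruction of a potential from Dirichlet-Neumann data. The obstructions do not depend on the algorithm.

Theorem 2.2 gives an example in which (1.4) with $\nu<1/2$ does not determine the solution, however small $\varepsilon$ is, and finds the exact order of the remaining error. This example uses a symmetry. Theorem 4.3, our main result, needs none: near every smooth nonnegative potential, minimum norm solutions fail to be locally unique for generic data once $p>\beta+4-d/2$. For the $H^1$-norm in the plane, five measurements suffice.

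Later convergence results for Kaczmarz methods, such as [5, 15], use the tangential cone condition, under which the solution set is locally affine. Kaltenbacher [16] obtains range invariance for several experiments by enlarging the parameter space, and verifies the resulting null space condition through linearized uniqueness for infinitely many experiments. For $\nu\ge1/2$ and small $w$, a Lipschitz continuous derivative is known to suffice [4, 13]. Finitely many measurements also determine potentials in a given finite-dimensional class [2].

Our proof needs distinct potentials with exactly the same data. Such coefficients are known in the Born approximation [11], for finitely many scalar data [8], and for radial structures and polynomial fields [3, 19]. Nonuniqueness alone says nothing about our question, however. For one positive measurement the solution set is already infinite-dimensional, but it is a smooth manifold and minimum norm solutions are locally unique. What we prove is that with more measurements the solution set admits no curvature bound.

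Section 2 introduces the model problem and treats (1.4). Section 3 shows how to correct an approximate solution to an exact one. Section 4 contains the main result.

## 2. The Model Problem and Source Conditions.

### 2.1. Setting.

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a smooth bounded domain. Let $X=H^\beta(\Omega)$, $\beta\ge0$, carry any inner product that induces its topology. Functions are real unless stated otherwise, and $B_r(x)$ denotes a ball, with $B_r=B_r(0)$.

We consider those $q\in X$ for which $L_q=-\Delta+q:H_0^1\to H^{-1}$ has an inverse $G_q$. Let $u_q^f$ solve $L_qu=0$ with trace $f$, and let $\Lambda_qf\in H^{-1/2}(\partial\Omega)$ be its normal derivative. For given $f_i\in C^\infty(\partial\Omega)$ we set
$$F_i(q)=\Lambda_qf_i,\qquad i=0,\dots,p-1 .$$
The operator $\Lambda_q$ is symmetric, and
$$\langle(\Lambda_{q'}-\Lambda_q)f,g\rangle=\int(q'-q)\,u_{q'}^f\,u_q^g . \tag{2.1}$$
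Since $H^1$ embeds compactly into $L^4$, the map $F$ is analytic, and it is weakly sequentially continuous on small closed balls. With $u_i=u_q^{f_i}$ and $v=u_q^g$,
$$\langle F_i'(q)s,g\rangle=\int s\,u_iv,\qquad \langle F_i''(q)(s,s),g\rangle=-2\int s\,v\,G_q(su_i). \tag{2.2}$$

The first assertion of the next lemma is Example 1 of [9].

**Lemma 2.1.** *Let $0\le q^\dagger\in C^\infty(\overline\Omega)$ and $f_i>0$. Then each $F_i$ satisfies (1.2) near $q^\dagger$. If $p=1$, the equation $F(q)=F(q^\dagger)$ has exactly one $q_0$-minimum norm solution for every $q_0$ near $q^\dagger$.*

*Proof.* For $q$ near $q^\dagger$, the function $u=u_q^{f_i}\in H^{\beta+2}$ is positive on $\overline\Omega$ and depends smoothly on $q$. Elements of $H^{\beta+2}$ are multipliers of $H^\beta$. With $\bar u=u_{\bar q}^{f_i}$, put
$$R_i(\bar q,q)s=\big(s\bar u-(\bar q-q)G_{\bar q}(s\bar u)\big)/u .$$
Then $G_q(uR_is)=G_{\bar q}(s\bar u)$, and (1.2) follows.

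For $p=1$, the map $q\mapsto u$ is a local diffeomorphism onto the functions in $H^{\beta+2}$ with trace $f_0$, with inverse $u\mapsto\Delta u/u$. Prescribing the normal derivative defines a closed affine subspace, so the solution set is locally a smooth submanifold. Nearest points exist by weak compactness. If $q_1,q_2$ are two of them, then $q_0-q_1$ is normal to the manifold at $q_1$, and
$$\|q_2-q_1\|^2=2\langle q_0-q_1,q_2-q_1\rangle\le C\|q_0-q_1\|\,\|q_2-q_1\|^2 .$$
Hence $q_1=q_2$ if $q_0$ is close to $q^\dagger$. ∎

### 2.2. Joint Source Conditions.

Let $\Omega=\{1<r<2\}$, where $r=|x|$, and let the inner product of $X$ be invariant under $O(d)$. We take the initial guess $q_0=r^{-2}$. Define $a_0,a_1>0$ by $a_0(a_0+d-2)=1$ and $a_1(a_1+d-2)=d$. The functions
$$U_0=r^{a_0},\quad U_0^*=r^{2-d-a_0},\quad U_k=r^{a_1-1}x_k,\quad U_k^*=r^{1-d-a_1}x_k\qquad(1\le k\le d)$$
solve $L_{q_0}u=0$. We use the $p=d+1$ data $f_0=U_0$ and $f_k=3U_0+U_k$. They are positive because $0<a_1-a_0<1$.

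Fix a ball about $q_0$ on which (1.2) holds and $F'$ has a Lipschitz constant $L$. Let $S_{\nu,\varepsilon}$ consist of the potentials in this ball that satisfy (1.4) with initial guess $q_0$. The optimal worst-case error for exact data is
$$\operatorname{err}(\nu,\varepsilon)=\inf_{\mathcal A}\ \sup_{q\in S_{\nu,\varepsilon}}\|\mathcal A(F(q))-q\|_X ,$$
where $\mathcal A$ ranges over all maps from data to $X$.

**Theorem 2.2.** *In this example, for each $0\le\nu<1/2$ there are $c,C>0$ such that*
$$c\,\varepsilon^{1/(1-2\nu)}\le\operatorname{err}(\nu,\varepsilon)\le C\,\varepsilon^{1/(1-2\nu)}$$
*for all small $\varepsilon>0$. For $\nu\ge1/2$ and small $\varepsilon$, we have $\operatorname{err}(\nu,\varepsilon)=0$.*

*Proof.* The upper bounds follow the argument of [13]. Let $\nu\le1/2$, let $q_1,q_2\in S_{\nu,\varepsilon}$ have the same data, and put $e=q_1-q_2$. Then $\|F'(q_j)e\|\le L\|e\|^2$, and interpolation gives
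$$\|e\|^2=\langle q_1-q_0,e\rangle-\langle q_2-q_0,e\rangle\le2\varepsilon L^{2\nu}\|e\|^{1+2\nu}.$$
So it suffices to let $\mathcal A$ select any element of $S_{\nu,\varepsilon}$ with the given data. The case $\nu>1/2$ reduces to $\nu=1/2$.

For the lower bound, write $[u,v]=\langle(\Lambda_q-\Lambda_{q_0})u,v\rangle$ and consider the functions of $q$
$$g_1=[U_0,U_0],\quad g_2=[U_0,U_0^*],\quad g_3=\sum_{k=1}^d[U_k,U_k],\quad g=\sum_{k=1}^d[U_k,U_k^*]-g_2 .$$
Each is a fixed bounded linear functional of $F(q)-F(q_0)$. Each is invariant under $O(d)$, so its gradient at a radial potential is radial. For radial $q$ these four numbers determine $F(q)$. Indeed, for each of the two angular modes the Neumann data are given by one constant on each boundary sphere, and we test them against two independent traces.

By (2.2), the derivatives of $g_1,g_2,g_3$ at $q_0$ are integration against the independent functions $r^{2a_0},r^{2-d},r^{2a_1}$, whereas $g'(q_0)=0$. Thus the radial potentials with $g_1=g_2=g_3=0$ form a manifold near $q_0$. Let $N$ be its tangent space and $\Psi$ a chart on $N$ with $\Psi(0)=q_0$ and $\Psi'(0)=I$. Then $g(\Psi(s))=Q(s)+O(\|s\|^3)$, where $Q(s)=\frac12g''(q_0)(s,s)$ is a compact quadratic form.

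To evaluate $Q$, put $y=\log r$, $\partial=d/dy$ and $\kappa_j=2a_j+d-2$. For $\psi\in C_c^\infty(0,\log2)$ define $s$ by
$$r^2s=-\partial(\partial+\kappa_0)(\partial+\kappa_1)\psi .$$
Then $s\in N$, and direct calculation gives
$$G_{q_0}(sU_0)=U_0(\partial+\kappa_1)\psi,\qquad G_{q_0}(sU_k)=U_k(\partial+\kappa_0)\psi\quad(k\ge1).$$
By (2.2),
$$Q(s)=|S^{d-1}|(\kappa_1-\kappa_0)\int r^2s\,\psi\,dy=|S^{d-1}|(\kappa_1^2-\kappa_0^2)\int(\partial\psi)^2\,dy .$$
So $Q$ is positive on an infinite-dimensional subspace of $N$. Being compact, it has two distinct positive eigenvalues.

We now use the standard reduction for variational bifurcation problems (cf. [7]). The functions
$$J_t(s)=t^{-2}\|\Psi(ts)-q_0\|^2,\qquad Q_t(s)=t^{-2}g(\Psi(ts))$$
extend smoothly to $t=0$, with $J_0=\|\cdot\|^2$ and $Q_0=Q$. Let $\mu$ be one of the two eigenvalues, $E$ its eigenspace, and $\Sigma=\{\sigma\in E:Q(\sigma)=1\}$. Near the compact set $\Sigma$, the hypersurface $\{Q_t=1\}$ is parametrized by $\vartheta(t,\sigma,z)\sigma+z$, with $z\in N\ominus E$ small and $\vartheta$ near $1$. For $t=0$ we have
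$$J_0=\mu^{-1}+\|z\|^2-\mu^{-1}Q(z)$$
on this hypersurface, and $z=0$ is a nondegenerate critical point in $z$. The implicit function theorem continues it to $z(t,\sigma)=O(t)$. Minimizing the resulting function over $\Sigma$ yields a critical point $s_t$ of $J_t$ on $\{Q_t=1\}$. Its Lagrange multiplier is bounded, since $\nabla Q\ne0$ on $\Sigma$.

The potential $q=\Psi(ts_t)$ satisfies $g_1=g_2=g_3=0$, $g=t^2$ and
$$q-q_0=\lambda\nabla g(q)+\sum_{j=1}^3\lambda_j\nabla g_j(q).$$
All coefficients are bounded, by the independence of the $\nabla g_j(q_0)$. The identity holds in $X$ because the gradients are radial. Hence $q-q_0=F'(q)^*\omega$ with $\|\omega\|\le C$. By polar decomposition and interpolation, (1.4) holds with
$$\|w\|\le\|\omega\|^{2\nu}\|q-q_0\|^{1-2\nu}\le Ct^{1-2\nu}.$$
The two eigenvalues give two potentials with identical data. Their distance is at least $ct$, because the eigenspaces are orthogonal. Choosing $Ct^{1-2\nu}=\varepsilon$ proves the lower bound. ∎

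The smallness requirements in [9, Theorem 3.1] depend on the constants in its hypotheses, and not otherwise on $x^\dagger$. Theorem 2.2 shows that no method has a convergence theorem of this uniform kind under (1.2) and (1.4) with $\nu<1/2$.

## 3. Exact Correction of the Data.

We now show that a small mismatch in finitely many measurements can be removed by changing the potential in a thin shell. We distribute the mismatch over many small cells, cancel it there to high order, and repeat on a finer scale.

### 3.1. Preliminaries.

Let $\Phi$ denote the standard fundamental solution of $-\Delta$, and also convolution with it. For fixed $N$, let $(P_\alpha)$ be a basis of the harmonic polynomials of degree at most $N$, with $P_\alpha$ homogeneous of degree $d_\alpha$. The first lemma is a version of the classical expansions in [6, 10].

**Lemma 3.1.** *There are $R_0,C>0$, depending only on $N$ and $d$, with the following properties. If $|q|\le1$, then $L_qu=0$ has solutions $\varphi_\alpha$ in $B_{R_0}$ with $|\varphi_\alpha-P_\alpha|\le C|x|^{d_\alpha+1/2}$. Every bounded solution $v$ in $B_t$, $t\le R_0$, has coefficients $a_\alpha$, linear in $v$ and independent of $t$, such that $\pi_nv=\sum_{d_\alpha\le n}a_\alpha\varphi_\alpha$ satisfies*
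$$|a_\alpha|\le Ct^{-d_\alpha}\sup_{B_t}|v|,\qquad |v-\pi_nv|\le C(|x|/t)^{n+1/2}\sup_{B_t}|v|\quad\text{in }B_t,\quad n\le N .$$

*Proof.* Subtract from $-\Phi(x-y)$ its Taylor polynomial of degree $n$ at $x=0$. The resulting kernel is homogeneous of degree $2-d$, and for $|x|=1$ it is integrable against $|y|^{n-3/2}$. It therefore defines a right inverse $S_n$ of $\Delta$ with $|S_ng|\le C|x|^{n+1/2}$ whenever $|g|\le|x|^{n-3/2}$. Functions on balls are extended by zero. For small $R_0$, contraction in this weighted norm solves $\varphi_\alpha=P_\alpha+S_{d_\alpha}(q\varphi_\alpha)$.

Let $\sup|v|=1$ and $\pi_{-1}=0$. Suppose that $z=v-\pi_{n-1}v$ is bounded by $C(|x|/t)^{n-1/2}$, which is true for $n=0$. Then $|S_n(qz)|\le C(|x|/t)^{n+1/2}$. The harmonic function $z-S_n(qz)$ is bounded by $C$ and vanishes to order $n$. It thus equals $\sum_{d_\alpha=n}a_\alpha P_\alpha+O((|x|/t)^{n+1})$ with $|a_\alpha|\le Ct^{-n}$. This proves the estimates by induction. They determine the coefficients uniquely, which gives linearity and independence of $t$. ∎

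The products $P_\alpha P_\gamma$ are linearly dependent, so the response of a cell cannot be prescribed by linearization. We use a second order open mapping argument of a kind familiar in control theory [1, Chapter 20].

**Lemma 3.2.** *There are a finite-dimensional space $\mathcal W\subset C_c^\infty(B_1)$ and $\epsilon,C>0$ with the following property. Let $\Gamma$ be a bounded operator on $L^\infty(B_1)$, symmetric for the integral pairing, and let $\|\Gamma-\Phi\|\le\epsilon$ and $\|\psi_\alpha-P_\alpha\|_\infty\le\epsilon$. Put*
$$T(b)_{\alpha\gamma}=\int\psi_\alpha\,b\,(I+\Gamma b)^{-1}\psi_\gamma .$$
*Then every symmetric matrix $Z$ with $|Z|\le\epsilon$ equals $T(b)$ for some $b\in\mathcal W$ with $\|b\|_\infty\le C|Z|^{1/2}$.*

*Proof.* The map $T$ is analytic in $(b,\Gamma,\psi)$ and takes values in the space of symmetric matrices, whose dimension we call $D$. First let $\Gamma=\Phi$ and $\psi=P$. For a symmetric $\lambda\ne0$ put $k(x,y)=\sum\lambda_{\alpha\gamma}P_\alpha(x)P_\gamma(y)$. Then
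$$\lambda\cdot T'(0)w=\int w(x)k(x,x)\,dx,\qquad \lambda\cdot T''(0)(w,w)=-2\iint w(x)w(y)k(x,y)\Phi(x-y).$$
We claim that if $k(x,x)\equiv0$, the second form is positive definite on a subspace of dimension $D+1$.

Expand $k(x+z/2,x-z/2)$ into homogeneous parts in $z$. The first nonzero part has even degree $j\ge2$. It is harmonic in $z$, because $(\nabla_z+\frac12\nabla_x)^2$ annihilates the whole expression. Choose $x_*\in B_1$ where this part is a nonzero polynomial $P(z)$.

Insert $w(x)=\omega((x-x_*)/s)$, where $\omega=\Delta^{j+1}\zeta$ and $\zeta\in C_c^\infty$. For $d=2$ the term $\log s$ in the rescaled kernel contributes nothing, since $w$ is orthogonal to harmonic functions. After division by $s^{d+j+2}$, the form tends as $s\to0$ to
$$-2\iint\omega(x)\omega(y)(P\Phi)(x-y)=c_j\int P(\xi)|\xi|^{2j+2}|\hat\zeta(\xi)|^2d\xi,\qquad c_j\in\mathbb R\setminus\{0\}.$$
Here we used $P(\partial)|\xi|^{-2}=(-2)^jj!\,P(\xi)|\xi|^{-2j-2}$ for harmonic $P$. Since $P$ has mean zero on the sphere, $c_jP(\theta)>0$ for some unit vector $\theta$. Take $\zeta=\chi\cos(\tau\theta\cdot x)$ with $\chi$ in a fixed space of dimension $D+1$. Choosing $\tau$ large and then $s$ small proves the claim.

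A subspace of dimension $D+1$ meets the kernel of $T'(b)$ nontrivially for all values of the parameters. By compactness of the unit sphere of matrices, we therefore find $\mathcal W$ and $\kappa>0$ such that the following holds for all $(b,\Gamma,\psi)$ near $(0,\Phi,P)$. For every unit $\lambda$ there is a unit vector $w\in\mathcal W$ with either
$$\lambda\cdot T'(b)w\ge\kappa,\qquad\text{or}\qquad T'(b)w=0\ \text{ and }\ \tfrac12\lambda\cdot T''(b)(w,w)\ge\kappa .$$
Adding $tw$ in the first case, or $\sqrt t\,w$ in the second, changes $T$ by $tY+O(t^{3/2})$, where $\lambda\cdot Y\ge\kappa$ and $|Y|\le C_1$.

Apply this with $E=Z-T(b)$, $\lambda=E/|E|$ and $t=\kappa|E|/C_1^2$. If $|E|$ is small, it decreases by a fixed factor, and the step has length at most $C|E|^{1/2}$. Iteration from $b=0$ proves the lemma. ∎

### 3.2. The Correction.

In this subsection the domain is $B_3$.

**Proposition 3.3.** *Let $f_0^*,\dots,f_{p-1}^*\in H^{1/2}(\partial B_3)$ be linearly independent and let $l\in\mathbb N$. There is $\epsilon_0>0$ with the following property. Suppose that $\|q\|_\infty$, $\|q'\|_\infty$, $\|f_i-f_i^*\|_{H^{1/2}}$ and $\delta>0$ are at most $\epsilon_0$, and that*
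$$|\langle(\Lambda_{q'}-\Lambda_q)f_i,g\rangle|\le\delta\max_{|x|=2}|u_q^g|\qquad\text{for all }i,g .$$
*Then there is $c\in C^l$, supported in $\{7/4\le|x|\le9/4\}$, such that $\|c\|_{C^l}\le\delta^{2/5}$ and $\Lambda_{q+c}f_i=\Lambda_{q'}f_i$ for all $i$.*

*Proof.* Write $u_i=u_q^{f_i}$, $K_s=\{\,||x|-2|\le s\}$ and $\|v\|_s=\max_{K_s}|v|$.

We use the doubling inequality of Garofalo and Lin [14]. If $\|q\|_\infty$ is small, $L_qu=0$ in $B_{2R}$ and $\|u\|_{L^2(B_{2R})}\le A\|u\|_{L^2(B_R)}$, then
$$\|u\|_{L^2(B_{2r})}\le C(d,R,A)\|u\|_{L^2(B_r)}\qquad(r\le R/2).$$
Division by a positive solution reduces this statement to the divergence form equations with Lipschitz coefficients treated there. For $|a|=1$, the functions $\sum a_iu_i$ are close in $H^1$ to a compact family of nonzero harmonic functions. Hence there are $\epsilon_1>0$ and $m\in\mathbb N$ such that
$$\Big\|\sum a_iu_i\Big\|_{L^2(B_r(x))}\ge r^m|a| \tag{3.1}$$
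for all small $r$, uniformly for $x\in K_{1/4}$ and $\|q\|_\infty,\|f_i-f_i^*\|\le\epsilon_1$.

Put $n=4m+2d+1$ and $\kappa=4(m+d+2n)$. Choose an integer $M$ with
$$(M-\kappa)/2-8-4l>2M/5\ge4m+2d+5, \tag{3.2}$$
and use Lemmas 3.1 and 3.2 with $N=M$. Consider the property
$$|\langle(\Lambda_{q'}-\Lambda_q)f_i,g\rangle|\le h^M\|u_q^g\|_s\qquad\text{for all }i,g. \tag{3.3}$$
We shall prove the following for $s+h\le1/4$ and $h$ below a fixed threshold. If (3.3) holds for $(q,s,h)$, then it holds for $(q+c,s+h,h/2)$, where $c$ is supported in $K_{s+h}$ and $\|c\|_{C^l}\le\frac12h^{2M/5}$.

The proposition follows by iteration from $s=0$ and $h=\delta^{1/M}$. The corrections sum to at most $\delta^{2/5}$ in $C^l$, all potentials stay below $\epsilon_1$ if $\epsilon_0$ is small, and the mismatch tends to zero. The constants below do not depend on $q,f,s,h$.

*Step 1: Localization.* By the Hahn-Banach and Riesz theorems, there are measures $\mu_i$ on $K_s$, of total variation at most $h^M$, with
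$$\langle(\Lambda_{q'}-\Lambda_q)f_i,g\rangle=\mu_i(u_q^g).$$
Symmetry gives $\mu_i(u_k)=\mu_k(u_i)$.

Let $r=h^2$, and choose a maximal set of points $x_j\in K_s$ with mutual distances at least $2r$. There are at most $Ch^{-2d}$ of them. The balls $B_r(x_j)$ are disjoint, and the balls $B_{2r}(x_j)$ cover $K_s$. Split $\mu_i=\sum_j\mu_{ij}$ by a partition subordinate to this cover. By (3.1), the basis dual to $(u_i)$ in $L^2(B_r(x_j))$ gives functionals with
$$\ell_{ij}(u_k)=\delta_{ik},\qquad|\ell_{ij}(v)|\le r^{-m}\sup_{B_r(x_j)}|v| .$$

The antisymmetric matrices $A^j_{ik}=\frac12(\mu_{ij}(u_k)-\mu_{kj}(u_i))$ sum to zero. We remove them by the usual transfer along a tree. Since $K_s$ is connected, the graph joining points at distance less than $4r$ has a rooted spanning tree. Let $S^j$ be the sum of $A^{j'}$ over $j$ and its descendants. Then $|S^j|\le Ch^M$, and $S^j=0$ at the root. Define
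$$e_{ij}=\mu_{ij}-\sum_kS^j_{ik}\ell_{kj}+\sum_{j'\text{ child of }j}\ \sum_kS^{j'}_{ik}\ell_{kj'} .$$
Then $\sum_je_{ij}=\mu_i$, and $e_{ij}(u_k)$ is symmetric in $i,k$ and of size $O(h^M)$. The symmetric bilinear forms
$$E_j(u,v)=\sum_i\big(\ell_{ij}(u)e_{ij}(v)+\ell_{ij}(v)e_{ij}(u)\big)-\sum_{i,k}e_{ij}(u_k)\ell_{ij}(u)\ell_{kj}(v)$$
satisfy $E_j(u_i,\cdot)=e_{ij}$. Since the number of children is bounded,
$$\sum_jE_j(u_i,v)=\mu_i(v),\qquad|E_j(u,v)|\le Ch^{M-4m}\sup_{B_{5r}(x_j)}|u|\sup_{B_{5r}(x_j)}|v| . \tag{3.4}$$
Let $\pi_n$ be the expansion of Lemma 3.1 at $x_j$. Applying that lemma with $t=h$, we obtain for $v=u_q^g$
$$\sum_j|E_j(u_i,v)-E_j(\pi_nu_i,\pi_nv)|\le Ch^{M-4m+n-2d}\|v\|_{s+h}=Ch^{M+1}\|v\|_{s+h}. \tag{3.5}$$

*Step 2: The cell potentials.* The $j$-th cell is $B_{h^4}(x_j)$. Let $\Phi_h$ be convolution on $B_r(x_j)$ with the fundamental solution $h^{4(2-d)}\Phi(x/h^4)$. Its norm on $L^\infty$ is $O(r^2|\log h|)$. Therefore
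$$\Gamma_j=(I+\Phi_hq)^{-1}\Phi_h$$
is a symmetric right inverse of $L_q$ on $B_r(x_j)$, of norm at most one. On functions supported in the cell, $\Phi_h$ has norm $O(h^8|\log h|)$.

Rescale the cell to $B_1$. Then $h^{-8}\Gamma_j$ becomes $\Phi+O(r^2\log^2h)$, and $h^{-4d_\alpha}\varphi_\alpha$ becomes $P_\alpha+O(h^2)$. For $c_j(x)=h^{-8}b_j((x-x_j)/h^4)$, the form
$$T_j(u,v)=\int v\,c_j(I+\Gamma_jc_j)^{-1}u$$
satisfies $T_j(\varphi_\alpha,\varphi_\gamma)=h^{4(d-2+d_\alpha+d_\gamma)}T(b_j)_{\alpha\gamma}$.

By Lemma 3.2, we can make $T_j(\varphi_\alpha,\varphi_\gamma)$ equal to $E_j(\varphi_\alpha,\varphi_\gamma)$ if $d_\alpha,d_\gamma\le n$, and equal to zero for all other indices of degree at most $M$. The required matrix has size $O(h^{M-\kappa})$. Since $\mathcal W$ is finite-dimensional, $c=\sum_jc_j$ satisfies
$$\|c\|_{C^l}\le Ch^{(M-\kappa)/2-8-4l}\le\tfrac12h^{2M/5}.$$

Let $u,v$ be solutions bounded by one in $B_{r/2}(x_j)$. In the cell they differ from $\pi_Mu,\pi_Mv$ by $O(h^{2M})$. Moreover, $\pi_nu$ and $\pi_nv$ are bounded by $C$ on $B_{5r}(x_j)$. Hence
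$$|T_j(u,v)-E_j(\pi_nu,\pi_nv)|\le Ch^{2M},\qquad|T_j(u,v)|\le Ch^{M-4m}. \tag{3.6}$$

*Step 3: Interaction of the cells.* Fix $i$ and put $w_j=\Gamma_jc_j(I+\Gamma_jc_j)^{-1}u_i$, so that $L_qw_j=c_j(u_i-w_j)$. Let $\phi$ be bounded and supported in the annulus $r/2<|x-x_j|<r$. Then $\Gamma_j\phi$ is a solution in $B_{r/2}(x_j)$, and $\int\phi w_j=T_j(u_i,\Gamma_j\phi)$. By (3.6), the $L^1$-norm of $w_j$ on the annulus is $O(h^{M-4m})$. Since $L_qw_j=0$ there, interior estimates give
$$|w_j|\le Ch^{M-4m-2d}\qquad\text{for }2r/3\le|x-x_j|\le3r/4 .$$

Choose cutoffs $\chi_j$ that pass from one to zero in this smaller annulus, and put $\tilde u=u_i-\sum_j\chi_jw_j$. This function has trace $f_i$, and
$$L_{q+c}\tilde u=\sum_j\big(2\operatorname{div}(w_j\nabla\chi_j)-w_j\Delta\chi_j\big).$$
Thus $\|u_{q+c}^{f_i}-\tilde u\|_{H^1}\le Ch^{M-4m-2d-4}$. Since $\int c\,\tilde u\,v=\sum_jT_j(u_i,v)$, (2.1) and (3.2) yield for $v=u_q^g$
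$$\Big|\langle(\Lambda_{q+c}-\Lambda_q)f_i,g\rangle-\sum_jT_j(u_i,v)\Big|\le Ch^{M+1}\|v\|_{s+h}.$$
Together with (3.4)–(3.6), this gives
$$|\langle(\Lambda_{q'}-\Lambda_{q+c})f_i,g\rangle|\le Ch^{M+1}\|v\|_{s+h}.$$
Finally, $v=u_{q+c}^g+G_q(cu_{q+c}^g)$ implies $\|v\|_{s+h}\le2\|u_{q+c}^g\|_{s+h}$. For small $h$ we have $2Ch^{M+1}\le(h/2)^M$, which completes the induction step. ∎

## 4. Minimum Norm Solutions.

### 4.1. Preliminaries and Assumptions.

Uniqueness of nearest points forces a curvature bound. This belongs to the theory of prox-regular sets [18]. We include the short argument that we need.

**Lemma 4.1.** *Let $\mathcal C$ be a weakly compact subset of a Hilbert space and let $x^\dagger\in\mathcal C$. If every point of $B_{3R}(x^\dagger)$ has a unique nearest point in $\mathcal C$, then*
$$\operatorname{dist}\big(\tfrac12(a+b),\mathcal C\big)\le\frac{\|a-b\|^2}{8R}\qquad\text{for }a,b\in\mathcal C\cap B_R(x^\dagger).$$

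*Proof.* Let $D$ be the distance function and $\Pi$ the nearest point map. By uniqueness and weak compactness, $\Pi$ is continuous from the norm topology to the weak topology. If $D(x)>0$ and $n=(x-\Pi x)/D(x)$, then
$$D(x+sn)^2\ge D(x)^2+2s\langle n,x-\Pi(x+sn)\rangle .$$
Hence $D(x+sn)\ge D(x)+s+o(s)$ as $s\downarrow0$.

Let $z=(a+b)/2$ with $D(z)>0$, and let $0<\vartheta<1$. Ekeland's principle [12] on $\overline{B_R(z)}$ gives a point $z'$ that maximizes $D-\vartheta\|\cdot-z'\|$ and satisfies $D(z')\ge D(z)+\vartheta\|z'-z\|$. By the preceding paragraph, $z'$ lies on the boundary of the ball. Therefore
$$(D(z)+\vartheta R)^2\le\tfrac12\big(\|z'-a\|^2+\|z'-b\|^2\big)=R^2+\tfrac14\|a-b\|^2 .$$
Letting $\vartheta\to1$ proves the lemma. ∎

Fix $0\le q^\dagger\in C^\infty(\overline\Omega)$, and write $u_i=u_{q^\dagger}^{f_i}$ and $G=G_{q^\dagger}$. After a translation, $0\in\partial\Omega$ has inner normal $e_d$. Write $x=(x',x_d)$, and put $\eta(\xi)=(-\mathrm i\xi/|\xi|,1)$ for $\xi\in\mathbb R^{d-1}\setminus\{0\}$. Fix $\xi_0\neq0$ and let $\eta_0=\eta(\xi_0)$. For $p\ge3$ our assumption on the measurements is the following.

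**(G)** *The matrix $\big((\eta_0\cdot\nabla)^ju_i(0)\big)_{j,i=0}^{p-1}$ is invertible, and it remains so when its last row is replaced by $\big(\bar\eta_0\cdot\nabla u_i(0)\big)_i$.*

### 4.2. Almost Vanishing Sums of Products.

We use oscillating solutions concentrated at a boundary point, as in boundary determination [17]. Each additional measurement allows one more order of cancellation in $\sum u_iv_i$.

**Lemma 4.2.** *Let $p\ge3$. Condition (G) holds for an open dense set of $(f_i)\in C^\infty(\partial\Omega)^p$. If it holds, then for small $\rho>0$ there are solutions $v_i$ of $L_{q^\dagger}v=0$ in $\Omega$ with*
$$\|v_i\|_{H^1}\le C\rho^{-2},\qquad\Big\|\sum_iu_iv_i\Big\|_{X^*}\le C\rho^{\,p-2+\beta+d/2}, \tag{4.1}$$
*such that, uniformly on compact subsets of $\{x_d>0\}$,*
$$\rho v_i(\rho x)=O(1),\quad\sum_i(u_iv_i)(\rho x)=O(\rho),\quad\sum_i\rho v_i(\rho x)\nabla u_i(0)=W(x)+O(\rho). \tag{4.2}$$
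*Here $W$ is a smooth divergence free field, independent of $\rho$, whose symmetric gradient does not vanish identically on any ball.*

*Proof.* We allow complex functions until the last step. For an open set $\Xi\subset\mathbb R^{d-1}\setminus\{0\}$ and $a\in C_c^\infty(\Xi)$, put
$$H[a](x)=\int a(\xi)e^{\mathrm i\xi\cdot x'-|\xi|x_d}\,d\xi .$$
Let $\mathcal S_n$ consist of the sums $\sum_{j\le n}x_d^jH[a_j]$, and let $\mathcal S=\bigcup_n\mathcal S_n$. The amplitudes $a_j$ are uniquely determined. All derivatives of these functions decay rapidly on every half-space $\{x_d\ge-C\}$. We have
$$\Delta(x_d^jH[a])=-2jx_d^{j-1}H[|\xi|a]+j(j-1)x_d^{j-2}H[a],$$
$$x_kH[a]=x_dH[\eta_ka]+H[\mathrm i\partial_ka]\qquad(k<d).$$
So $\Delta$ has a linear right inverse $\mathcal S_n\to\mathcal S_{n+1}$, and every homogeneous polynomial $P$ of degree $j$ satisfies
$$P\mathcal S_n\subset\mathcal S_{n+j},\qquad PH[a]-x_d^jH[P(\eta)a]\in\mathcal S_{j-1}. \tag{4.3}$$

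Expanding $\rho^2q^\dagger(\rho x)$ in powers of $\rho$, we obtain recursively a formal solution of $\Delta V=\rho^2q^\dagger(\rho x)V$ of the form
$$V[a]=H[a]+\sum_{k\ge2}\rho^kV_k[a],\qquad V_k[a]\in\mathcal S_{k-1},$$
which is linear in $a$.

Such a series is realized by exact solutions to any prescribed accuracy. Truncate it at high order, evaluate it at $x/\rho$, and cut it off at $|x|\sim\sqrt\rho$. On the part of $\Omega$ that remains, $x_d\ge-C\rho$. By rapid decay, the defect in the equation is smaller than any prescribed power of $\rho$, in any prescribed norm $C^k(\overline\Omega)$. Subtracting $G$ applied to the defect gives an exact solution.

We next prove genericity. The functionals $(\eta_0\cdot\nabla)^jv(0)$, $0\le j<p$, and $\bar\eta_0\cdot\nabla v(0)$ are linearly independent on smooth complex solutions. To see this, insert the solutions just constructed into a linear relation and let $\rho\to0$. The symbol of the highest order part of the relation then vanishes at $\zeta=(\mathrm i\xi,-|\xi|)$ for all $\xi\ne0$. But $\eta_0\cdot\zeta=0\ne\bar\eta_0\cdot\zeta$ at $\xi_0$, and $\bar\eta_0\cdot\zeta=0\ne\eta_0\cdot\zeta$ at $-\xi_0$. So that part is zero.

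The two determinants in (G) are thus nonzero continuous multilinear forms in $(f_i)$. By multilinearity they do not vanish identically on real data. Hence both are nonzero on an open dense set.

Now assume (G). By (4.3), we have as formal series
$$u_i(\rho x)V[a]=\sum_{j\ge0}(\rho x_d)^jH[M_{ji}(\rho)a].$$
Here $M_{ji}(\rho)$ is a power series of linear operators on $C_c^\infty(\Xi)$, and $M_{ji}(0)$ is multiplication by $(\eta\cdot\nabla)^ju_i(0)/j!$. Take for $\Xi$ a small neighborhood of $\xi_0$. There the rows $j\le p-2$ of $M(0)$ have a smooth right inverse and a smooth nonzero null vector. We can therefore solve
$$\sum_iM_{ji}(\rho)a_i(\rho)=0,\qquad j=0,\dots,p-2,$$
order by order in $\rho$. We start with the null vector times a bump function that is nonzero at $\xi_0$, and call this leading term $(a_i^0)$.

Let $v_i$ realize $\rho^{-1}V[a_i(\rho)]$ to high order. Then the first bound in (4.1) holds. Up to an arbitrarily high power of $\rho$, the sum $\sum u_iv_i$ is a finite sum of cut-off terms $\rho^kg(x/\rho)$, with $k\ge p-2$ and $g\in\mathcal S$. This gives (4.2) with $W=\sum_iH[a_i^0]\nabla u_i(0)$.

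For the second bound in (4.1), flatten the boundary by $x=(y',y_d+\phi(y'))$, where $\phi(y')=O(|y'|^2)$. Taylor expansion in $\rho$ preserves the form of the terms, since $\mathcal S$ is stable under differentiation and multiplication by polynomials. By rapid decay, the cutoff can then be replaced by a fixed one. The tangential Fourier transform of $g(y/\rho)$ is supported where $|\xi|\sim1/\rho$. Its norm in $L^2(\mathbb R_+;H^{-\beta}(\mathbb R^{d-1}))$ is therefore $O(\rho^{\beta+d/2})$, which proves (4.1).

The row $j=1$ gives $\operatorname{div}W=0$, and the second determinant in (G) gives $W\ne0$. Pass to real or imaginary parts so that $W$ is real and nonzero. A field whose symmetric gradient vanishes on a ball is affine there. This is impossible for the analytic, decaying field $W$. ∎

### 4.3. Main Result.

**Theorem 4.3.** *Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a smooth bounded domain, let $X=H^\beta(\Omega)$ with $\beta\ge0$, and let $0\le q^\dagger\in C^\infty(\overline\Omega)$. Suppose that*
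$$p>\beta+4-d/2$$
*and that $(f_i)$ belongs to the open dense set defined by (G). Then every neighborhood of $q^\dagger$ in $X$ contains an initial guess $q_0$ for which $F(q)=F(q^\dagger)$ has at least two $q_0$-minimum norm solutions.*

*Proof.* Suppose that the assertion is false. Let $\mathcal C$ be the set of solutions in a small closed ball about $q^\dagger$. It is weakly compact, and it contains all $q_0$-minimum norm solutions when $q_0$ is close to $q^\dagger$. So Lemma 4.1 applies.

*Step 1: A necessary inequality.* Let $q^\pm\in\mathcal C$ be close to $q^\dagger$, and put $\bar q=(q^++q^-)/2$ and $e=(q^+-q^-)/2$. There is $z$ with $\bar q+z\in\mathcal C$ and $\|z\|\le C\|e\|^2$. Expanding $F(q^\pm)$ and $F(\bar q+z)$ at $\bar q$ gives
$$F'(\bar q)z=\tfrac12F''(\bar q)(e,e)+O(\|e\|^3).$$
Replace $\bar q$ by $q^\dagger$ and test with the traces of the solutions $v_i$ of Lemma 4.2. By (2.2),
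$$\Big|\sum_i\int e\,v_i\,G(eu_i)\Big|\le C\Big(\Big\|\sum_iu_iv_i\Big\|_{X^*}+\rho^{-2}\max_\pm\|q^\pm-q^\dagger\|_X\Big)\|e\|_X^2 . \tag{4.4}$$

*Step 2: A direction that violates it.* Let $B=B_3(4e_d)$, so that $\rho\overline B\subset\Omega$ for small $\rho$. Choose $\chi\in C_c^\infty(B_1(4e_d))$ and a unit vector $\theta$ such that
$$I_0=\int\chi^2\,\partial_\theta(\theta\cdot W)\ne0 .$$
Fix $0<\epsilon<1/5$ with $(2\beta+4)\epsilon<p-4-\beta+d/2$. Put
$$\tau=\rho^{-\epsilon},\qquad b=\chi\cos(\tau\theta\cdot x),\qquad b_\rho(x)=b(x/\rho),\qquad q_\rho(x)=\rho^2q^\dagger(\rho x).$$

Let $G_\rho$ be the Dirichlet inverse of $L_{q_\rho}$ on $\rho^{-1}\Omega$. Hardy's inequality gives $\|g\|_{H^{-1}(\Omega)}\le C\rho\|g\|_{L^2}$ for $g$ supported in $\rho B$. Hence $G_\rho:L^2(B)\to L^2(B)$ is uniformly bounded. For $A\in C_c^\infty(B)$, the function
$$w=\operatorname{Re}\Big(e^{\mathrm i\tau\theta\cdot x}\,\tau^{-2}\sum_{k=0}^4(2\mathrm i\tau^{-1}\partial_\theta+\tau^{-2}\Delta)^kA\Big)$$
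has compact support in $B$ and satisfies $L_{q_\rho}w=A\cos(\tau\theta\cdot x)+O(\tau^{-5})$. Thus, for $\tilde A\in C_c^\infty(B)$,
$$\int\tilde A\cos(\tau\theta\cdot x)\,G_\rho\big(A\cos(\tau\theta\cdot x)\big)=\frac1{2\tau^2}\int\tilde AA+\frac1{2\tau^4}\int\tilde A(\Delta-4\partial_\theta^2)A+O(\tau^{-5}). \tag{4.5}$$

Expand $u_i(\rho x)$ to first order and use (4.2). On $B\times B$ this gives
$$\sum_iu_i(\rho x)v_i(\rho y)=(x-y)\cdot W(y)+O(\rho).$$
The remainder is a sum of finitely many products of a function of $x$ and a function of $y$, each product being $O(\rho)$.

Apply (4.5) to the pairs $(A,\tilde A)=(\chi x_k,\chi W_k)$ and $(\chi,-\chi\,x\cdot W)$, and add. The terms of order $\tau^{-2}$ cancel. Since $\operatorname{div}W=0$, the coefficient of $\tau^{-4}$ is
$$\int\chi\big(W\cdot\nabla\chi-4(\theta\cdot W)\partial_\theta\chi\big)=2I_0 .$$
Scaling back, we obtain for small $\rho$
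$$\Big|\sum_i\int b_\rho v_i\,G(b_\rho u_i)\Big|\ge|I_0|\,\rho^{d+2}\tau^{-4},\qquad\|b_\rho\|_X^2\le C\rho^{d-2\beta}\tau^{2\beta}. \tag{4.6}$$

*Step 3: Two exact solutions that differ in this direction.* By (G), no nontrivial combination of the $u_i$ vanishes to infinite order at $0$. Choose a basis of their span whose lowest order Taylor polynomials are linearly independent. After rescaling and division by suitable powers of $\rho$, this basis converges in $C^1(\overline B)$ to those polynomials. They are harmonic, so their traces on $\partial B$ are independent. Proposition 3.3 therefore applies on $B$ to the traces of the rescaled basis, with constants independent of $\rho$. In this step the Dirichlet-Neumann maps refer to $B$.

Fix an integer $l\ge\beta$ and let $t=\rho^K$, where $K$ is a large constant. For small potentials, a solution in $B_2(4e_d)$ is bounded by twice its maximum modulus on the boundary sphere. So by (2.1), the proposition applies to $q=q_\rho+tb$ and $q'=q_\rho$ with $\delta=Ct$. It yields $c^+$, with $\|c^+\|_{C^l}\le Ct^{2/5}$, such that $q_\rho+c^++tb$ has the same $p$ measurements as $q_\rho$.

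Now reverse the sign of $b$. Put $\hat q=q_\rho+c^+$, $\hat u=u_{\hat q}^f$ and $\hat v=u_{\hat q}^g$, where $f$ is one of the $p$ traces. In the Neumann series for (2.1) the quadratic terms cancel, so
$$\langle(\Lambda_{\hat q+tb}-\Lambda_{\hat q-tb})f,g\rangle=2t\int b\,\hat u\hat v+O(t^3)\sup_{B_2(4e_d)}|\hat v| .$$
On $B_{3/2}(4e_d)$ we have $\hat q=q_\rho$, so $\hat u$ and $\hat v$ satisfy uniform interior estimates of every order. Repeated integration by parts bounds the integral by $C_J\tau^{-J}\sup|\hat v|$ for every $J$. We take $J\ge2K/\epsilon$. Also, $\sup|\hat v|\le2\sup|u^g_{\hat q-tb}|$ on $B_2(4e_d)$.

The proposition thus applies to $q=\hat q-tb$ and $q'=\hat q+tb$ with $\delta=Ct^3$. It yields $c^-$ with $\|c^-\|_{C^l}\le Ct^{6/5}$. Define
$$q^+=q^\dagger+\rho^{-2}(c^++tb)(\cdot/\rho),\qquad q^-=q^\dagger+\rho^{-2}(c^+-tb+c^-)(\cdot/\rho).$$
Both potentials reproduce the Cauchy data of every $u_i$ on $\partial(\rho B)$. Gluing the interior solutions to $u_i$ shows that $F(q^\pm)=F(q^\dagger)$. Moreover,
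$$\|q^\pm-q^\dagger\|_X\le C\rho^{-2-l}(t\tau^l+t^{2/5}),\qquad\|t^{-1}\rho^2e-b_\rho\|_X\le C\rho^{-l}t^{1/5}.$$

*Step 4: Conclusion.* For large $K$, the last two quantities are smaller than any prescribed power of $\rho$. Inequality (4.4) is homogeneous in $e$, and its left side is a quadratic form of norm $O(\rho^{-2})$. We may therefore replace $e$ by $b_\rho$ with a negligible error. Using (4.1) and (4.6), we obtain
$$\rho^{d+2}\tau^{-4}\le C\rho^{\,p-2+\beta+d/2}\,\rho^{d-2\beta}\tau^{2\beta},\qquad\text{that is,}\qquad1\le C\rho^{\,p-4-\beta+d/2-(2\beta+4)\epsilon}.$$
The exponent is positive, so this fails as $\rho\to0$. ∎

Positive data form an open set. Theorem 4.3 therefore holds for generic positive data, for which every single equation satisfies (1.2) and has locally unique minimum norm solutions.

For special data the conclusion already holds with two measurements, which is the smallest possible number of positive measurements by Lemma 2.1.

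**Corollary 4.4.** *Let $\Omega$ and $X$ be as in Theorem 4.3. Its conclusion holds for $q^\dagger=0$, $p=2$, $f_0=1$ and $f_1=a+x_1$, for any constant $a$.*

*Proof.* In place of Lemma 4.2, take the harmonic functions $v_1=\rho^{-2}x_2$ and $v_0=-u_1v_1$. They satisfy $\|v_i\|_{H^1}\le C\rho^{-2}$, $\sum u_iv_i=0$, and (4.2) with $W=x_2e_1$. The span of $u_0,u_1$ has the basis $1,x_1$ required in Step 3. Steps 1 to 3 thus apply with $\epsilon=1/6$. The first term on the right of (4.4) now vanishes, so (4.6) gives a contradiction for large $K$. ∎

## 5. Conclusions and Open Problems.

Range invariance of the individual equations does not give the system the solution theory of a single range invariant equation. In the potential problem, joint source conditions with $\nu<1/2$ can leave a positive error for exact data. With sufficiently many generic measurements, minimum norm solutions are not locally unique near any given smooth nonnegative potential. In that situation no nonlinearity condition that implies such uniqueness can hold.

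We have not shown that the bound $p>\beta+4-d/2$ is optimal for generic data. The perturbations in Section 4 approach the boundary, and it would be interesting to know whether a norm with a suitable boundary weight restores local uniqueness. Our results also leave open whether the Levenberg-Marquardt-Kaczmarz iteration of [9] converges locally to *some* solution of this model problem.
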